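# A Stochastic Dominance Based Approximation Scheme for Single-period Unit Commitment with Independent Random Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the single-period unit commitment problem with independent random capacities, a random demand and a limit on the loss-of-load probability. Suppose that each generator is at full capacity with at least inverse-polynomial probability. We construct a quasi-polynomial list of commitments such that the capacity of every commitment is stochastically dominated by that of a listed one with at most $1+\epsilon$ times its set-up cost. For quasi-polynomially bounded integer data, this yields a quasi-polynomial-time approximation scheme for the set-up cost plus the expected quadratic dispatch cost. The scheme meets the reliability limit exactly, however small that limit is. Its running time is polynomial in the length and the magnitude of the data when the state probabilities are bounded below and the ratios among set-up costs and among marginal costs are bounded. In general, no list of polynomial size suffices, and no polynomial-time scheme exists under the Exponential Time Hypothesis.

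**Keywords:** unit commitment problem, loss-of-load probability, chance constraint, stochastic dominance, approximation scheme

## 1 Introduction

A system operator has to decide which generators to switch on before knowing which of them will fail. The deterministic single-period unit commitment problem (SPUC) leaves this difficulty out. For that NP-hard problem, Gao, Fang, Lu and Xing [12] gave an $\mathcal{O}(n\log n)$ algorithm whose absolute error is at most the largest set-up cost. They named stochastic demands and capacities as a direction for further work.

We consider the problem in which both are random. Generator $i\in\mathcal I=\{1,\cdots,n\}$ has a set-up cost $c_i$ and a random available capacity $U_i$, and the demand is $D$. The problem is

$$\begin{aligned} \min_{S\subseteq\mathcal I}\quad & f(S)=\sum_{i\in S}c_i+\mathbb E\,q_S\\ s.t.\quad & \mathrm{LOLP}(S)=\Pr\Big(\sum_{i\in S}U_i<D\Big)\le\delta,\end{aligned}\tag{1.1}$$

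where LOLP is the loss-of-load probability and

$$q_S=\min\Big\{\sum_{i\in S}(a_ix_i^2+b_ix_i)+\rho r\ \Big|\ \sum_{i\in S}x_i+r=D,\ 0\le x_i\le U_i,\ r\ge0\Big\}\tag{1.2}$$

is the dispatch cost when unserved demand is priced at $\rho$. With deterministic data, $\delta=0$ and $\rho$ large, this is the problem of [12].

We assume that $a_i,b_i,c_i,\rho$ are nonnegative integers and that $U_1,\cdots,U_n,D$ are independent and nonnegative integer valued. Each distribution is given by its values and their rational probabilities. Let $N$ be the binary length of the input, and let $W\ge2$ bound all $a_i,b_i,U_i$ and $D$. For an integer $A\ge3$, we call a nonnegative random variable **$A$-regular** if it takes at most $A$ values, each with probability at least $e^{-A}$, and its largest value has probability at least $1/A$. Every generator that is at full capacity with probability at least $1/N$ is $N$-regular. If all state probabilities exceed a positive constant, then $A$ is a constant.

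Related work falls into three groups: (i) reliability methods for power systems, (ii) approximation algorithms for chance constraints, and (iii) comparisons of independent sums.

In power systems, the LOLP of a given set of generators is computed by convolution, see [4]. Optimizing over the set is harder. Common approaches summarize each generator by a capacity credit [13, 25], keep only outages of low order [6], or use stochastic optimization over scenarios [23]. We know of no worst-case guarantee for (1.1) from these approaches.

Approximation algorithms have mainly been studied for the packing counterpart, the chance-constrained knapsack problem. Kleinberg, Rabani and Tardos [17] obtained the ratio $\mathcal O(\log(1/\delta))$ for two-state items without relaxing the constraint. Approximation schemes are known for Poisson [14] and normal [15] items, whose sums are described by one or two parameters. For general distributions, the schemes of Bhalgat, Goel and Khanna [3] and of Li and Yuan [19] relax both the capacity and the probability. The closest result is that of De [8], who keeps the capacity exact for several classes of distributions but relaxes $\delta$ to $\delta+\epsilon$. An additive relaxation is a serious loss when $\delta$ is very small, as reliability limits are.

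On the probabilistic side, Daskalakis and Papadimitriou [7] constructed small covers of sums of indicators in total variation, which again gives additive errors. Aubrun and Nechita [2] and Mu, Pomatto, Strack and Tamuz [20] showed that exponential moments govern stochastic dominance between large sums of identically distributed variables, or after adding a suitable independent variable. An algorithm needs a quantitative comparison for summands with different distributions.

This paper proves the following results.

(i) For $A$-regular capacities, one can compute a list of commitments such that every commitment lies, in the order of stochastic dominance, between two listed ones. The upper one has at most $1+\epsilon$ times its set-up cost, and the lower one at least $1-\epsilon$ times. The list is quasi-polynomial when $A$ is. It is polynomial when $A$ and the ratio of the set-up costs are bounded (Theorem 2). It is an approximate Pareto set in the sense of [22], with one criterion for every threshold and no error in any of these criteria.

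(ii) If $A$ and $W$ are quasi-polynomial in $N$, then (1.1) has a quasi-polynomial-time approximation scheme that satisfies $\mathrm{LOLP}\le\delta$ exactly. Its time is polynomial in $N$ and $W$ when $A$ and the ratios among set-up costs and among marginal costs are bounded (Theorem 3). Regularity can be dropped from the quasi-polynomial result if $\delta$ is relaxed to $(1+\epsilon)\delta$ (Theorem 4).

(iii) The list cannot be polynomial in general (Theorem 5). Under the Exponential Time Hypothesis, no approximation scheme runs in time polynomial in $N$, even under the assumptions of the quasi-polynomial scheme and with $\delta$ relaxed to $2\delta$ (Theorem 6).

The main step is a comparison theorem for independent sums (Theorem 1). It is proved by interpolating the logarithms of the two tail probabilities and then removing the remaining error with one more summand. We also use the multilinear extension [21], exhaustive sampling [1], and a shifting argument in the spirit of linear grouping [11].

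Section 2 proves the comparison theorem. Section 3 constructs the list and the approximation algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Certainty Equivalents and Stochastic Dominance

We write $X\preceq Y$ if $\Pr(X\le t)\ge\Pr(Y\le t)$ for all $t$. This order is preserved under independent sums.

We will compare supplies at $J$ prices at once. Hence, for each $j=1,\cdots,J$, let $X_1^j,\cdots,X_n^j$ be independent $A$-regular variables with rational values and probabilities. Nothing is assumed about the dependence between different $j$. Write $X^j(S)=\sum_{i\in S}X_i^j$, and let $\mathcal V_j$ be the set of all values of $X_1^j,\cdots,X_n^j$. Up to Theorem 2, $N$ denotes the length of these data together with the set-up costs.

Fix $\kappa>0$ such that $1/\kappa$ is an integer and

$$\kappa\le\frac{\kappa_0}{J\ln^2A},\tag{2.1}$$

where $\kappa_0$ is a sufficiently small absolute constant. In particular, $\ln(AJ/\kappa)=\mathcal O(\kappa^{-1/2})$. We call a nonnegative variable $Z$ **admissible** if it has finitely many values, each with probability at least $e^{-3A}$, and its largest value has probability at least $1/A$.

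The certainty equivalent of a bounded variable $Y$ is

$$K_\gamma(Y)=\gamma^{-1}\ln\mathbb E\,e^{\gamma Y}\quad(\gamma\ne0),\qquad K_0(Y)=\mathbb E\,Y.$$

It is monotone under $\preceq$, and $K_\gamma(Y+t)=K_\gamma(Y)+t$. Put $M=\kappa^{-3}$, $\bar w=1+4A^2/\kappa$, and

$$\mathcal W=\{0\}\cup\{\kappa(1+\kappa^2)^l\mid 0\le l<M\},\qquad \Gamma=(\kappa/\bar w^2)\mathbb Z\cap[-A/\kappa,A/\kappa].$$

By (2.1), the largest element of $\mathcal W$ exceeds $\bar w$.

Each index $j$, each $\gamma\in\Gamma$ and each nondecreasing $w:\mathcal V_j\to\mathcal W$ define a **test** $\varphi:\mathcal I\to[0,1]$. Its value $\varphi(i)$ is a rational number within $\kappa$ of $\min\{1,K_\gamma(w(X_i^j))\}$, computed by a fixed procedure from $\gamma$ and the distribution of $w(X_i^j)$. We also count the constant function $1$ as a test. A function $w$ is determined by its $M$ thresholds, that is, the first points at which it reaches each positive level, with $\infty$ for a level not reached. Hence the set $\mathcal T$ of tests can be computed in time $N^{\mathcal O(\kappa^{-3})}$. We write $\varphi(S)=\sum_{i\in S}\varphi(i)$ and $\varphi(y)=\sum_iy_i\varphi(i)$.

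**Lemma 1.** *Let $Z$ be admissible, $\gamma\ne0$, and $w:[0,\infty)\to[0,\infty)$ nondecreasing with $K_\gamma(w(Z))=1$. For each $j$, there is a $\varphi\in\mathcal T$ such that*

$$|\varphi(i)-K_\gamma(w(X_i^j))|\le6\kappa\quad\text{whenever } X_i^j\preceq Z.$$

Proof: Let $z$ be the largest value of $Z$ and let $X=X_i^j\preceq Z$. Then $X\le z$ and $0\le K_\gamma(w(X))\le1$. We may assume $w\le w(z)$. We modify $(\gamma,w)$ in three steps, none of which depends on $i$.

First, replace $w$ by $\min\{w,\bar w\}$. If $\gamma>0$, nothing changes, since $w(z)/A\le\mathbb E\,w(Z)\le1$ by Jensen's inequality. Let $\gamma=-\theta<0$. If $\theta\le1/(2A)$, then

$$1-e^{-\theta w(z)}\le A\,\mathbb E\big(1-e^{-\theta w(Z)}\big)=A(1-e^{-\theta})\le A\theta\le\tfrac12,$$

so $w(z)\le2A$ and again nothing changes. If $\theta>1/(2A)$, then $\mathbb E\,e^{-\theta w(X)}$ is at least $e^{-\theta}$ and grows by at most $e^{-\theta\bar w}$. Thus $K_\gamma(w(X))$ drops by at most $e^{-\theta(\bar w-1)}/\theta\le1/(\theta^2(\bar w-1))\le\kappa$.

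Second, round $w$ down to a function $w'$ with values in $\mathcal W$. Then $(1-\kappa^2)w-\kappa\le w'\le w$. Put $Y=w(X)$. The rounding costs at most $2\kappa$, provided that

$$K_\gamma((1-\kappa^2)Y)\ge K_\gamma(Y)-\kappa.\tag{2.2}$$

For $\gamma<0$, the function $s\mapsto K_\gamma(sY)$ is concave and vanishes at $0$, which gives (2.2). For $\gamma>0$, it is convex, with derivative $m=\mathbb E[Ye^{\gamma Y}]/\mathbb E\,e^{\gamma Y}$ at $s=1$. So it suffices to show $m\le1/\kappa$. From $e^{\gamma w(z)}/A\le e^\gamma$ we get $\gamma Y\le\gamma+\ln A$. If $\gamma\ge1$, then $m\le1+\ln A$. If $\gamma<1$, the inequality $ue^u\le(1+u)(e^u-1)$ gives

$$m\le\mathbb E[Ye^{\gamma Y}]\le(2+\ln A)(e^\gamma-1)/\gamma\le2(2+\ln A).$$

Both bounds are at most $1/\kappa$ by (2.1).

Third, replace $\gamma$ by a nearest point of $\Gamma$. Put $Y'=w'(X)\in[0,\bar w]$. Every value of $Y'$ has probability at least $e^{-A}$. Hence $K_\gamma(Y')$ lies in $[\max Y'-\kappa,\max Y']$ for $\gamma\ge A/\kappa$, and in $[\min Y',\min Y'+\kappa]$ for $\gamma\le-A/\kappa$. Moreover, $K_\gamma(Y')=\int_0^1\psi'(s\gamma)ds$ for $\psi(\gamma)=\ln\mathbb E\,e^{\gamma Y'}$, and $0\le\psi''\le\bar w^2$. So $K_\gamma(Y')$ is $\bar w^2$-Lipschitz in $\gamma$, and this step costs at most $2\kappa$.

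Taking the minimum with $1$ does not increase the error, and the numerical evaluation adds at most $\kappa$. □

The next lemma shows that a random sample represents all tests at once. The required sample size does not depend on $n$ or on $|\mathcal V_j|$.

**Lemma 2.** *Let $y\in[0,1]^{\mathcal I}$ and $\mu=\sum_iy_i\ge\kappa^{-7}$. Let $Q$ contain each $i$ independently with probability $y_i$. With probability at least $1-e^{-\kappa^2\mu/20}$,*

$$|\varphi(Q)-\varphi(y)|\le\kappa\mu\quad\text{for all }\varphi\in\mathcal T.\tag{2.3}$$

*For rational $y$, a subset $Q$ of its support satisfying (2.3) can be found deterministically in time polynomial in the lengths of $\mathcal T$ and $y$.*

Proof: Give $x\in\mathcal V_j$ the weight $\sum y_i$, summed over those $i$ for which $x$ is a value of $X_i^j$. The total weight is at most $A\mu$. Scan $\mathcal V_j$ from left to right and cut it greedily into blocks, each of which is a single point or has weight at most $\kappa\mu/(2M)$. Any two consecutive blocks together weigh more than this, so there are at most $4AM/\kappa+1$ blocks.

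Put two tests in the same class if they have the same $j$ and $\gamma$, and their corresponding thresholds lie in the same blocks, with $\infty$ as an extra block. By (2.1), the number of classes is at most

$$1+J|\Gamma|(4AM/\kappa+2)^M\le\tfrac12e^{\kappa^{-4}}.$$

All tests of a class agree at $i$, unless $X_i^j$ has a value in one of the at most $M$ non-singleton blocks containing a threshold. These $i$ have total $y$-weight at most $\kappa\mu/2$. Hence the pointwise maximum $\varphi^+$ and minimum $\varphi^-$ of the class satisfy $\varphi^+(y)-\varphi^-(y)\le\kappa\mu/2$. So (2.3) holds if, for every class,

$$\varphi^+(Q)\le\varphi^+(y)+\kappa\mu/2\quad\text{and}\quad\varphi^-(Q)\ge\varphi^-(y)-\kappa\mu/2.$$

For $g:\mathcal I\to[0,1]$ and $|s|\le1$, we have $\mathbb E\,e^{s(g(Q)-g(y))}\le e^{s^2\mu}$. Taking $s=\pm\kappa/4$, each inequality above fails with probability at most $e^{-\kappa^2\mu/16}$. The total failure probability is at most $e^{\kappa^{-4}-\kappa^2\mu/16}\le e^{-\kappa^2\mu/20}$. The method of conditional expectations [24], applied to the sum of these exponential moment bounds, gives the deterministic construction. □

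We now show that approximate agreement on the tests gives exact dominance after a few summands are added.

**Theorem 1.** *Fix $j$ and an admissible $Z$. Let $R,R'\subseteq\mathcal I$ satisfy $|R|=|R'|=k\ge\kappa^{-8}$, $X_i^j\preceq Z$ for all $i\in R\cup R'$, and*

$$|\varphi(R)-\varphi(R')|\le4\kappa k\quad\text{for all }\varphi\in\mathcal T.\tag{2.4}$$

*Then, for every integer $m\ge50\kappa k$,*

$$X^j(R)\preceq X^j(R')+Z_1+\cdots+Z_m,$$

*where the $Z_l$ are copies of $Z$ and all summands are independent.*

Proof: We omit the index $j$. By passing to independent copies, we regard $R$ and $R'$ as disjoint. Let $R''$ be a set of $\lceil40\kappa k\rceil$ new indices, each carrying an independent copy of $Z$. Let $Y_0$ be the sum of $\lceil2\kappa k\rceil$ further copies. Put

$$Y=Y_0+X(R'\cup R''),\qquad\xi=e^{-6Ak}.$$

Both $Y$ and $X(R)$ have at most $2k$ summands, so each of their values has probability at least $\xi$. Fix $t\in\mathbb R$, and let $\Phi$ be either of the functionals

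$$\Phi[V]=-\ln(\Pr(V\le t)+\xi),\qquad\Phi[V]=\ln(\Pr(V>t)+\xi).$$

Set $\sigma=-1$ in the first case and $\sigma=1$ in the second. Each functional is monotone under $\preceq$, and its range has length at most $7Ak$.

*Part (i): marginal values.* For $T\subseteq R\cup R'\cup R''$, let $\Phi(T)=\Phi[Y_0+X(T)]$ and

$$v_T(x)=\Phi[Y_0+X(T)+x]-\Phi(T),\qquad x\ge0.$$

The function $v_T$ is nonnegative and nondecreasing. For $i\notin T$, conditioning on $X_i$ gives

$$\Delta_i(T):=\Phi(T\cup\{i\})-\Phi(T)=K_\sigma(v_T(X_i)).$$

Put $G_T=K_\sigma(v_T(Z))$. Then $0\le\Delta_i(T)\le G_T\le7Ak$, and $\Delta_i(T)=G_T$ for $i\in R''\setminus T$. If $G_T>0$, apply Lemma 1 with $w=v_T/G_T$ and $\gamma=\sigma G_T$. It gives a test $\varphi_T$ with

$$|\Delta_i(T)-G_T\varphi_T(i)|\le6\kappa G_T\quad\text{for }i\in(R\cup R')\setminus T.\tag{2.5}$$

If $G_T=0$, any test satisfies (2.5).

*Part (ii): interpolation.* For $s\in[0,1]$, form $T_s$ by including independently each element of $R$ with probability $(1-\kappa)(1-s)$ and each element of $R'\cup R''$ with probability $(1-\kappa)s$. Let $\alpha$ and $\beta$ be the respective probabilities of exclusion. Both are at least $\kappa$. Differentiating the multilinear polynomial $\mathbb E\,\Phi(T_s)$ gives

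$$\frac{d}{ds}\mathbb E\,\Phi(T_s)=(1-\kappa)\,\mathbb E\Big[\frac1\beta\sum_{i\in(R'\cup R'')\setminus T_s}\Delta_i(T_s)-\frac1\alpha\sum_{i\in R\setminus T_s}\Delta_i(T_s)\Big].\tag{2.6}$$

Call $T=T_s$ good if $R\setminus T$ and $R'\setminus T$ satisfy (2.3) for $y=\alpha\mathbf 1_R$ and $y=\beta\mathbf 1_{R'}$, respectively, and $|R''\setminus T|\ge\beta|R''|/2$. By Lemma 2 and the Chernoff bound, $T_s$ fails to be good with probability at most $p=3e^{-\kappa^3k/20}$.

Let $T$ be good. Since (2.3) holds for all tests, it holds for $\varphi_T$ and for the constant test. With (2.5), we obtain

$$\begin{aligned}\frac1\alpha\sum_{R\setminus T}\Delta_i(T)&\le G_T(\varphi_T(R)+8\kappa k),\\ \frac1\beta\sum_{R'\setminus T}\Delta_i(T)&\ge G_T(\varphi_T(R')-8\kappa k),\\ \frac1\beta\sum_{R''\setminus T}\Delta_i(T)&\ge20\kappa k\,G_T.\end{aligned}$$

By (2.4), the bracket in (2.6) is then nonnegative. For any other $T$, it is at least $-7Ak^2/\kappa$. Therefore $\mathbb E\,\Phi(T_1)\ge\mathbb E\,\Phi(T_0)-7pAk^2/\kappa$.

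Since $T_1\subseteq R'\cup R''$, we have $\Phi(T_1)\le\Phi[Y]$. A good $T_0$ misses at most $2\kappa k$ elements of $R$, and their sum is dominated by $Y_0$. Thus $\mathbb E\,\Phi(T_0)\ge\Phi[X(R)]-7pAk$. Consequently,

$$\Phi[Y]\ge\Phi[X(R)]-\eta,\qquad\eta:=\frac{14pAk^2}{\kappa}\le\frac1{16Ak}.\tag{2.7}$$

The last inequality holds for small $\kappa_0$, because $\kappa^3k\ge k^{5/8}$, $1/\kappa\le k$ and $\ln A\le k^{1/16}$.

*Part (iii): removing the error.* Let $F=\Pr(X(R)\le t)$ and $F'=\Pr(Y\le t)$. We claim that

$$F'-F\le8\eta F'(1-F').\tag{2.8}$$

We may assume $F'>F$. Then $F'$ and $1-F$ are positive, hence at least $\xi$. The two cases of (2.7) give

$$F'-F\le\eta(F'+\xi)\le2\eta F',\qquad F'-F\le\eta(1-F+\xi)\le2\eta(1-F).$$

The second inequality implies $1-F\le2(1-F')$. Hence $F'-F\le4\eta\min\{F',1-F'\}$, which proves (2.8).

For a function $g$ of independent variables, the Efron-Stein inequality [5, Theorem 3.1] states that $\mathrm{Var}\,g\le\sum_l\mathbb E(g-g^{(l)})_+^2$, where $g^{(l)}$ is obtained by resampling the $l$-th variable. Take $g=\mathbf 1\{Y\le t\}$, and let $z$ be the largest value of $Z$. Resampling one summand raises $Y$ by at most $z$, so

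$$F'(1-F')\le2k\Pr(t-z<Y\le t).$$

For one more independent copy of $Z$, it follows from (2.7) and (2.8) that

$$\Pr(Y+Z\le t)\le F'-\frac1A\Pr(t-z<Y\le t)\le F'-\frac{F'(1-F')}{2Ak}\le F.$$

Since $t$ is arbitrary, $X(R)\preceq Y+Z$. We have used at most $42\kappa k+3\le50\kappa k$ copies of $Z$. □

To apply Theorem 1, we must supply the copies of $Z$ from actual generators. Let $h_X(x)=-\ln\Pr(X<x)$, so that $X\preceq Y$ if and only if $h_X\le h_Y$. If $X$ is $A$-regular, then $h_X$ takes values in $\{0\}\cup[1/A,A]\cup\{\infty\}$. Put

$$L=\lfloor2\log_2A\rfloor+2\le5\ln A,\qquad\tau_l=2^{l-1}/A\ \ (1\le l<L),\qquad\tau_L=\infty.$$

Then $\tau_{L-1}\le A<2\tau_{L-1}$. Define the quantiles $x_l(X)=\max\{x\mid h_X(x)\ge\tau_l\}$. For each pair $(j,l)$, order $\mathcal I$ by nonincreasing $x_l(X_i^j)$, breaking ties by index. A **head** is a union of $JL$ prefixes, one from each ordering and possibly empty. There are at most $(n+1)^{JL}$ heads.

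**Lemma 3.** *For any $P\subseteq\mathcal I$ and integer $m\ge1$, there is a head $H$ with $|H\cap P|\le2JL^2m$ such that either $H=\mathcal I$, or for each $j$ there is an admissible $Z$ with*

$$X_i^j\preceq Z\ \text{ for all }i\notin H,\qquad Z_1+\cdots+Z_m\preceq X^j(H\cap P).$$

Proof: If $|P|<2Lm$, take $H=\mathcal I$. Otherwise, cut each ordering just after its $2Lm$-th member of $P$, and let $H$ be the union of these prefixes. Fix $j$, and let $z_l$ be the quantile $x_l$ of the last member of the prefix for $(j,l)$. Then $z_1\ge\cdots\ge z_L\ge0$. Define $Z$ by

$$h_Z(x)=2\max\{\tau_l\mid x\le z_l\},\qquad\max\emptyset=0.$$

Its largest value has probability at least $1-e^{-2/A}\ge1/A$. The probability of any value is a positive difference of two of the numbers $0,e^{-2\tau_{L-1}},\cdots,e^{-2\tau_1},1$. It is therefore at least $e^{-2A}/A\ge e^{-3A}$, and $Z$ is admissible.

Let $i\notin H$ and $h_{X_i^j}(x)>0$, and take the largest $l$ with $\tau_l\le h_{X_i^j}(x)$. Then $x\le x_l(X_i^j)\le z_l$, so $h_{X_i^j}(x)\le2\tau_l\le h_Z(x)$. Hence $X_i^j\preceq Z$.

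For $l=1,\cdots,L$ in turn, pick $2m$ unused members of $P$ from the prefix for $(j,l)$. Split the picked elements into $m$ disjoint bundles, each with two elements for every $l$. For a bundle $B$ and $x\le z_l$, these two elements give $\Pr(X^j(B)<x)\le e^{-2\tau_l}$. Thus $Z\preceq X^j(B)$, and summing over the bundles finishes the proof. □

## 3 Approximation Algorithm

We first construct the list for equal set-up costs. Given $\epsilon\in(0,1]$, let $\kappa$ be the largest reciprocal of an integer with $\kappa\le\kappa_0\epsilon/(J\ln^2A)$.

**List Construction (LC):**

**Step 1:** Compute all tests and all heads.

**Step 2:** For each head $H$, declare every subset of $\mathcal I\setminus H$ with at most $\kappa^{-8}$ elements a *completion* of $H$.

**Step 3:** For each head $H$, each integer $k\in(\kappa^{-8},n]$ and each $Q\subseteq\mathcal I\setminus H$ with $|Q|\le2\kappa^{-7}$, solve the linear system

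$$y\in[0,1]^{\mathcal I\setminus H},\qquad\sum_iy_i=k,\qquad|\varphi(y)-k\kappa^7\varphi(Q)|\le\kappa k\ \ (\varphi\in\mathcal T).\tag{3.1}$$

If it is feasible, round a solution to a set by Lemma 2. Add or delete at most $\kappa k$ elements of $\mathcal I\setminus H$ to make its size $k$, and declare the result a completion of $H$.

**Step 4:** Output $R'$ and $H\cup R'$ for every head $H$ and every completion $R'$ of $H$.

**Lemma 4.** *LC runs in time $N^{\mathcal O(\kappa^{-8})}$. For every $S\subseteq\mathcal I$, its output contains sets $S^-$ and $S^+$ with $|S^-|\ge(1-\epsilon)|S|$, $|S^+|\le(1+\epsilon)|S|$, and*

$$X^j(S^-)\preceq X^j(S)\preceq X^j(S^+),\qquad j=1,\cdots,J.\tag{3.2}$$

Proof: The time bound follows by counting heads, tests and subsets. If $|S|\le\kappa^{-8}$, then $S$ is a completion of the empty head, and we take $S^\pm=S$. Otherwise, let $m=\lceil50\kappa|S|\rceil$, so that $2JL^2m\le\epsilon|S|$.

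Apply Lemma 3 with either $P=\mathcal I\setminus S$ or $P=S$. Let $H$ be the resulting head, $R=S\setminus H$ and $k=|R|$. We claim that $H$ has a completion $R'$ of size $k$ such that, for every $j$,

$$X^j(R)\preceq X^j(R')+X^j(H\cap P),\qquad X^j(R')\preceq X^j(R)+X^j(H\cap P).\tag{3.3}$$

If $k\le\kappa^{-8}$, take $R'=R$. This covers the case $H=\mathcal I$. Otherwise, Lemma 2 with $y=(\kappa^{-7}/k)\mathbf 1_R$ gives a set $Q\subseteq R$ with $|Q|\le2\kappa^{-7}$ for which $\mathbf 1_R$ solves (3.1). Let $y$ and $R'$ be the solution and the completion found in Step 3 for $(H,k,Q)$. Then $|\varphi(y)-\varphi(R)|\le2\kappa k$ for every test. The rounding and the size adjustment each add at most $\kappa k$. Hence (2.4) holds, and (3.3) follows from Theorem 1 and Lemma 3.

For $P=\mathcal I\setminus S$, let $S^+=H\cup R'$. Its size is $|S|+|H\cap P|$. Adding $X^j(H\cap S)$ to the first relation of (3.3) gives $X^j(S)\preceq X^j(S^+)$.

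For $P=S$, let $S^-=R'$. Its size is $|S|-|H\cap P|$, and the second relation of (3.3) reads $X^j(S^-)\preceq X^j(S)$. □

For general set-up costs, write $c(S)=\sum_{i\in S}c_i$ and

$$C=\min\Big\{n,\ \frac{\max_ic_i}{\min\{c_i\mid c_i>0\}}\Big\},$$

with $C=1$ if all costs vanish. The same cost ratio appears in the relative error bound of [12]. Below, "poly" denotes a fixed polynomial.

**Theorem 2.** *For each $j=1,\cdots,J$, let $X_1^j,\cdots,X_n^j$ be independent and $A$-regular, and let $\epsilon\in(0,1]$. In time*

$$N^{\mathrm{poly}(1/\epsilon,\ J,\ \ln A,\ \ln 2C)},$$

*one can deterministically compute a list $\mathcal S$ of subsets of $\mathcal I$ with the following property. For every $S\subseteq\mathcal I$, there are $S^-,S^+\in\mathcal S$ satisfying (3.2) and*

$$c(S^-)\ge(1-\epsilon)c(S),\qquad c(S^+)\le(1+\epsilon)c(S).$$

Proof: Put $\emptyset$ and $\{i\mid c_i=0\}$ in the list. They serve every $S$ with $c(S)=0$.

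For the other sets, enumerate the value $c^*=\max_{i\in S}c_i$ and discard the generators with $c_i>c^*$. Call a generator cheap if $c_i\le\epsilon c^*/n$. The cheap generators cost at most $\epsilon c(S)$ in total. The remaining costs differ by a factor of at most $C/\epsilon$. Divide them into $\mathcal O(\epsilon^{-1}\ln(2C/\epsilon))$ classes, within which costs differ by a factor of at most $1+\epsilon$. Run LC on each class. List all unions of one output set per class, both with and without the set of all cheap generators.

Apply Lemma 4 to the part of $S$ in each class. Let $S^+$ be the union of the upper sets and the cheap generators, and let $S^-$ be the union of the lower sets. Independence gives (3.2), and

$$c(S^+)\le((1+\epsilon)^2+\epsilon)c(S),\qquad c(S^-)\ge\frac{(1-\epsilon)^2}{1+\epsilon}c(S).$$

Running the construction with $\epsilon/4$ proves the cost bounds. The exponent of $N$ is $\mathcal O(\kappa^{-8}\epsilon^{-1}\ln(2C/\epsilon))$, where $1/\kappa=\mathcal O(J\ln^2A/\epsilon)$. □

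**Remark 1.** With $J=1$ and $X_i^1=U_i$, the list depends neither on the demand nor on $\delta$. The set $S^+$ is at least as good as $S$ for every criterion that is monotone under $\preceq$, including the LOLP and the expected unserved demand at all load levels. Likewise, $S^-$ satisfies every knapsack chance constraint $\Pr(X^1(S)>t)\le\delta$ that $S$ satisfies.

We now turn to the dispatch cost. The supply of generator $i$ at price $\lambda\ge0$ is

$$X_i(\lambda)=\min\{U_i,s_i(\lambda)\},\qquad s_i(\lambda)=\sup\{x\ge0\mid2a_ix+b_i\le\lambda\},$$

where $\sup\emptyset=0$. The conjugate of $a_ix^2+b_ix$ on $[0,U_i]$ equals $\int_0^\lambda X_i(t)dt$ for $\lambda\ge0$, and it vanishes for $\lambda<0$. As in [12], Lagrangian duality for the convex problem (1.2) gives

$$q_S=\max_{0\le\lambda\le\rho}\int_0^\lambda\Big(D-\sum_{i\in S}X_i(t)\Big)dt.$$

The integrand is nonincreasing, so

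$$\mathbb E\,q_S=\int_0^\rho g_S(\lambda)d\lambda,\qquad g_S(\lambda)=\mathbb E\Big(D-\sum_{i\in S}X_i(\lambda)\Big)_+.\tag{3.4}$$

Let $1/\epsilon\ge20$ be an integer. Let $u_i$ be the largest value of $U_i$ and $\bar\lambda=\max_i(2a_iu_i+b_i)$. Define

$$\lambda_j=(1+\epsilon)^{j-1}\max\{\min_ib_i,\ \epsilon/W\},\qquad j=1,\cdots,J,$$

where $J$ is the first index with $\lambda_J\ge(1+\epsilon)\bar\lambda$. Let $\Pi=\bar\lambda/\min_ib_i$ be the ratio of marginal costs if $\min_ib_i>0$, and let $\Pi=W$ otherwise. Then $\Pi\le3W^2$ and $J=\mathcal O(\epsilon^{-1}\ln(2\Pi/\epsilon))$. With $\omega=4W^2/\epsilon^2$, put

$$X_i^j=\min\{U_i,\ \lfloor\omega s_i(\lambda_j)\rfloor/\omega\}.\tag{3.5}$$

If $U_i$ is $A$-regular, so is $X_i^j$. Let $\hat g_S(\lambda)=\mathbb E\,D$ for $\lambda<\lambda_1$. For $\lambda\ge\lambda_1$, let $\hat g_S(\lambda)=\mathbb E(D-X^j(S))_+$, where $j\le J$ is the largest index with $\lambda_j\le\lambda$. Define

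$$\hat f(S)=c(S)+\int_0^\rho\hat g_S(\lambda)d\lambda.$$

Both $\hat f(S)$ and $\mathrm{LOLP}(S)$ can be computed exactly by convolution, in time polynomial in $N$, $W$ and $1/\epsilon$.

**Lemma 5.** *We have $X_i^J=U_i$ for all $i$, and $f(S)\le\hat f(S)\le(1+\epsilon)^2f(S)+\epsilon$ for all $S$.*

Proof: If $a_i>0$ and $s_i(\lambda_j/(1+\epsilon))>0$, then

$$s_i(\lambda_j)-s_i\Big(\frac{\lambda_j}{1+\epsilon}\Big)=\frac{\epsilon\lambda_j}{2a_i(1+\epsilon)}\ge\frac1\omega.$$

If $a_i=0$, then $s_i\in\{0,\infty\}$ and no rounding occurs. In all cases,

$$X_i(\lambda_j/(1+\epsilon))\le X_i^j\le X_i(\lambda_j).$$

This gives $X_i^J=U_i$ and $g_S\le\hat g_S$. It also gives $\hat g_S(\lambda)\le g_S(\lambda/(1+\epsilon)^2)$ for $\lambda\ge\lambda_1$. The same inequality holds for $\lambda<\min_ib_i$, where both sides equal $\mathbb E\,D$. The remaining prices form an interval of length at most $\epsilon/W$, on which $\hat g_S\le W$. Integrating and using (3.4) proves the claim. □

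**Approximation Algorithm (AA):**

**Step 1:** If $\mathrm{LOLP}(\mathcal I)>\delta$, report infeasibility and stop.

**Step 2:** Form the variables (3.5) and compute the list $\mathcal S$ of Theorem 2.

**Step 3:** Among the sets $S\in\mathcal S$ with $\mathrm{LOLP}(S)\le\delta$, choose one that minimizes $\hat f(S)$.

**Step 4:** Add all generators with $c_i=0$ and output the resulting set $\tilde S$.

Denote the optimal value of problem (1.1) by $f^*$.

**Theorem 3.** *Suppose that all $U_i$ are $A$-regular. Then AA correctly reports infeasibility or outputs a set $\tilde S$ with*

$$\mathrm{LOLP}(\tilde S)\le\delta,\qquad f(\tilde S)\le(1+6\epsilon)f^*.$$

*Its running time is $W^{\mathcal O(1)}N^{\mathrm{poly}(1/\epsilon,\ \ln A,\ \ln2C,\ \ln2\Pi)}$. For fixed $\epsilon$, this is quasi-polynomial in $N$ if $A$ and $W$ are. It is polynomial in $N$ and $W$ if $A$, $C$ and $\Pi$ are bounded.*

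Proof: Adding generators does not increase the LOLP, so Step 1 is correct. The time bound follows from Theorem 2 and the bound on $J$.

Let $S^*$ be optimal, and let $S^+$ be its upper set in Theorem 2. Since $X_i^J=U_i$ and $D$ is independent of the capacities, (3.2) gives $\mathrm{LOLP}(S^+)\le\delta$ and $\hat g_{S^+}\le\hat g_{S^*}$. Step 4 increases neither the LOLP nor $f$. By Lemma 5,

$$f(\tilde S)\le\hat f(S^+)\le(1+\epsilon)\hat f(S^*)\le(1+\epsilon)^3f^*+2\epsilon.$$

If $f(\tilde S)\ge1$, then $f(\tilde S)\le(1+\epsilon)^3f^*/(1-2\epsilon)\le(1+6\epsilon)f^*$. Otherwise $f^*\le f(\tilde S)<1$, and integrality gives $c(S^*)=c(\tilde S)=0$. Then $S^*\subseteq\tilde S$ by Step 4, so $\tilde S$ is optimal. □

**Remark 2.** The factor $W^{\mathcal O(1)}$ comes only from evaluating the listed sets. Some dependence of this kind is to be expected when $\delta$ is kept exact. If each $U_i$ equals $0$ or $u_i$ with probability $1/2$, computing $\mathrm{LOLP}(\mathcal I)$ amounts to counting knapsack solutions, which is #P-hard, see [17].

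A small relative change in $\delta$ removes the regularity assumption.

**Theorem 4.** *Suppose that (1.1) is feasible, with no regularity assumption. A set $\tilde S$ with*

$$\mathrm{LOLP}(\tilde S)\le(1+\epsilon)\delta,\qquad f(\tilde S)\le(1+\epsilon)f^*$$

*can be found in time $N^{\mathrm{poly}(1/\epsilon,\ \ln NW)}$. If $\rho=0$, so that only set-up costs count, the time is $N^{\mathrm{poly}(1/\epsilon,\ \ln N)}$ for all $W$.*

Proof: Let $\eta=\epsilon/20$. Let $t_i$ be the largest value with $\Pr(U_i\ge t_i)\ge\eta/n$, and put $U_i'=\min\{U_i,t_i\}$. These variables are $A$-regular for $A=\max\{N,\lceil n/\eta\rceil\}$.

The event that $U_i\le t_i$ for all $i$ has probability at least $1-\eta$. Conditioned on it, the $U_i$ are still independent, and each is dominated by the unconditioned $U_i'$. Hence every nonnegative, coordinatewise nonincreasing function $g$ satisfies

$$(1-\eta)\,\mathbb E\,g(U')\le\mathbb E\,g(U)\le\mathbb E\,g(U').$$

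This applies to both the LOLP and the dispatch cost. Run AA on the capacities $U_i'$, with limit $\delta/(1-\eta)$ and accuracy $\eta$. The output has true LOLP at most $\delta/(1-\eta)$ and true cost at most $(1+6\eta)f^*/(1-\eta)$.

If $\rho=0$, apply Theorem 2 to the $U_i'$ with $J=1$. Li and Shi [18] showed that the distribution function of a sum of independent integer variables can be evaluated within a factor $1\pm\eta$, in time polynomial in the input length and $1/\eta$. Use this to estimate the LOLP of each listed set. Return the cheapest set whose estimate is at most $(1+\eta)\delta/(1-\eta)$. The upper set of an optimal solution passes this test, and every set that passes has LOLP at most $(1+\eta)\delta/(1-\eta)^2\le(1+\epsilon)\delta$. □

## 4 Lower Bounds

In this section, we show that the quasi-polynomial bounds cannot be made polynomial in general. The reason is that outage events of very different probabilities can encode separate linear inequalities.

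Let $k,r,V$ be positive integers and let $e_{il}\in\{0,\cdots,V\}$ for $i\in\mathcal I$ and $l=1,\cdots,r$. We call $e_l(S)=\sum_{i\in S}e_{il}$ the $l$-th row sum of $S$. Put

$$B=(2k+1)V+2,\qquad p_l=2^{-(4k)^{r-l+1}}.$$

With probability $p_l$, generator $i$ is in state $l$ and has capacity $B^l((2k+1)e_{il}+1)$. With the remaining probability, which is at least $1/2$, it is in state $r+1$ and has capacity $B^{r+1}$. The capacity increases with the state. Write $U(S)=\sum_{i\in S}U_i$.

**Lemma 6.** *Let $|S|\le2k$, let $t$ be a positive integer, and let $d=B^l(2k+1)t$. If $e_l(S)<t$, then $\Pr(U(S)<d)\ge p_l^{2k}$. If $e_l(S)\ge t$, then $\Pr(U(S)<d)\le4kp_l^{4k}$.*

Proof: When all members of $S$ are in state $l$, we have $U(S)=B^l((2k+1)e_l(S)+|S|)$. This is less than $d$ exactly when $e_l(S)<t$, which proves the first claim. If $e_l(S)\ge t$, then $U(S)<d$ requires some member to be in a state below $l$. The probability of this is at most $2k\sum_{l'<l}p_{l'}\le4kp_l^{4k}$. □

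**Theorem 5.** *There are instances of arbitrarily large length $N$, with $J=1$, unit costs and $N$-regular variables, for which every list as in Theorem 2 with $\epsilon=1/2$ has $N^{\Omega(\ln N/\ln\ln N)}$ members.*

Proof: Take $r=2k$ and $V=(4k)^{2k}$. The generators are the pairs $(g,v)$ with $1\le g\le k$ and $1\le v\le V$, and we call $g$ the group. Generator $(g,v)$ has entry $v$ in row $2g-1$, entry $V+1-v$ in row $2g$, and zeros elsewhere. Then $N=V^{\Theta(1)}$ and $k=\Theta(\ln N/\ln\ln N)$.

Let $S$ contain one generator from each group. Suppose that $|S^+|\le3k/2$ and $U(S)\preceq U(S^+)$. Lemma 6 with $t=e_l(S)$ gives $e_l(S^+)\ge e_l(S)$ for all $l$. Hence $S^+$ meets every group, and it has exactly one member in at least $k/2$ groups. In each of those groups, the two rows force it to agree with $S$. So one set $S^+$ serves at most $V^{k/2}$ of the $V^k$ choices of $S$, and the list has at least $V^{k/2}$ members. □

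For the next result, we use two known facts. First, the Exponential Time Hypothesis (ETH) implies that 3SAT with $\nu$ clauses cannot be solved in time $2^{o(\nu)}$ [16]. Second, Dinur's quasi-linear PCP theorem [9] gives a constant $\epsilon_1\in(0,1)$ and a polynomial-time reduction to 3SAT formulas with $m=\nu(\log\nu)^{\mathcal O(1)}$ clauses. It preserves satisfiability, and for an unsatisfiable input, every assignment violates more than $\epsilon_1m$ clauses of the output. Our encoding of consistency by pairs of inequalities is of the kind used for multidimensional knapsack in [10].

**Theorem 6.** *Assume ETH. There is an $\epsilon_0>0$ such that no algorithm running in time polynomial in $N$ finds, for every feasible instance of (1.1), a set $S$ with*

$$\mathrm{LOLP}(S)\le2\delta,\qquad f(S)\le(1+\epsilon_0)f^*.$$

*This holds even if $c_i=1$, $a_i=b_i=\rho=0$, $W\le N^{\mathcal O(\ln N)}$, and each generator is at full capacity with probability at least $1/2$.*

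Proof: Let $\epsilon_0=\epsilon_1/2$. Divide the $m$ clauses into $k=\lceil m^{1/3}\rceil$ groups of at most $\lceil m/k\rceil\le2m/k$ clauses each. Create one generator for each group and each assignment of its variables that satisfies its clauses. Let $V=2^{3\lceil m/k\rceil}$ and $r=k^2$, with rows indexed by ordered pairs of groups.

Row $(g,g)$ has entry $V$ for each generator of group $g$. For $g\ne g'$, list the variables shared by the two groups in a fixed order. An assignment of either group gives these variables a binary code $\pi\in\{0,\cdots,V-1\}$. Row $(g,g')$ has entry $\pi$ for a generator of group $g$ and entry $V-\pi$ for a generator of group $g'$. All other entries are zero. Call $S$ a cover if all its row sums are at least $V$.

A satisfying assignment gives a cover of size $k$. Conversely, a cover of size at most $(1+\epsilon_0)k$ meets every group and has exactly one member in at least $(1-\epsilon_0)k$ groups. For any two such groups, the rows $(g,g')$ and $(g',g)$ force equal codes. Their assignments therefore combine into one that violates at most $\epsilon_0k\cdot2m/k=\epsilon_1m$ clauses. So the original formula is satisfiable if and only if there is a cover of size at most $(1+\epsilon_0)k$.

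Use the capacities defined above, and set $\delta=p_1^{3k}/2$. Let $D=B^l(2k+1)V$ with probability $\delta p_l^{-3k}$ for each $l$, and let $D=0$ otherwise. These probabilities sum to at most $1$. Let $|S|\le2k$. By Lemma 6, if $S$ is a cover, then

$$\mathrm{LOLP}(S)\le4k\delta\sum_lp_l^k\le\delta.$$

If $S$ fails row $l$, then $\mathrm{LOLP}(S)\ge\delta p_l^{-k}>2\delta$.

Hence, for a satisfiable formula, $f^*\le k$ and the supposed algorithm returns a cover of size at most $(1+\epsilon_0)k$. Running it for its time bound and checking the size and row sums of its output decides satisfiability.

There are at most $kV$ generators, and the longest probabilities have $2^{\Theta(k^2\log k)}$ bits. Thus $\ln N=\Theta(m^{2/3}\log m)$ and $\ln W=\mathcal O(m^{4/3})=\mathcal O(\ln^2N)$. Time polynomial in $N$ is therefore $2^{o(\nu)}$, which contradicts ETH. □

**Remark 3.** For $\rho=0$ and limit $(1+\epsilon)\delta$, Theorems 4 and 6 address the same problem. It has a quasi-polynomial-time approximation scheme and, under ETH, no polynomial-time one. The hard instances have quasi-polynomial capacities, so Theorem 6 does not exclude a scheme that is polynomial in $N$ and $W$.

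## 5 Conclusions

For independent generators that reach full capacity with at least inverse-polynomial probability, we have shown that a quasi-polynomial list of commitments dominates all others at $1+\epsilon$ times their set-up cost. The dominance holds at every threshold, so the approximation costs nothing in reliability. For quasi-polynomially bounded integer data, this gives an approximation scheme for the single-period problem with quadratic dispatch costs and an exact loss-of-load limit. In general the list cannot be made polynomial, and under ETH neither can the running time. The exponents are large and have not been optimized, and we report no computational experiments.

Three questions remain open: (i) whether a scheme polynomial in $N$ and $W$ exists for $N$-regular capacities without bounds on the cost ratios; (ii) whether two-state generators admit a fast algorithm with an absolute error of $\mathcal O(\max_ic_i)$, as in the deterministic case; and (iii) whether Theorem 1 extends to random vectors, as transmission constraints would require.

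## References

[1] S. Arora, D. Karger and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *Journal of Computer and System Sciences*, **58** (1999), 193–210.

[2] G. Aubrun and I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **45** (2009), 611–625.

[3] A. Bhalgat, A. Goel and S. Khanna, Improved approximation results for stochastic knapsack problems, *Proceedings of SODA*, 2011.

[4] R. Billinton and R. N. Allan, Reliability Evaluation of Power Systems, 2nd edition, *Plenum Press*, New York, 1996.

[5] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, *Oxford University Press*, 2013.

[6] F. Bouffard and F. D. Galiana, An electricity market with a probabilistic spinning reserve criterion, *IEEE Transactions on Power Systems*, **19** (2004), 300–307.

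[7] C. Daskalakis and C. Papadimitriou, Sparse covers for sums of indicators, *Probability Theory and Related Fields*, **162** (2015), 679–705.

[8] A. De, Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack, *Proceedings of SODA*, 2018, arXiv:1712.00918.

[9] I. Dinur, The PCP theorem by gap amplification, *Journal of the ACM*, **54** (2007), Article 12.

[10] I. Doron-Arad, A. Kulik and P. Manurangsi, Fine grained lower bounds for multidimensional knapsack, preprint, 2024.

[11] W. Fernandez de la Vega and G. S. Lueker, Bin packing can be solved within $1+\epsilon$ in linear time, *Combinatorica*, **1** (1981), 349–355.

[12] R. Gao, S.-C. Fang, C. Lu and W. Xing, A polynomial-time algorithm with tight error bounds for single-period unit commitment problem, preprint, 2019.

[13] L. L. Garver, Effective load carrying capability of generating units, *IEEE Transactions on Power Apparatus and Systems*, **PAS-85** (1966), 910–919.

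[14] A. Goel and P. Indyk, Stochastic load balancing and related problems, *Proceedings of FOCS*, 1999.

[15] V. Goyal and R. Ravi, A PTAS for the chance-constrained knapsack problem with random item sizes, *Operations Research Letters*, **38** (2010), 161–164.

[16] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, **63** (2001), 512–530.

[17] J. Kleinberg, Y. Rabani and É. Tardos, Allocating bandwidth for bursty connections, *SIAM Journal on Computing*, **30** (2000), 191–217.

[18] J. Li and T. Shi, A fully polynomial-time approximation scheme for approximating a sum of random variables, *Operations Research Letters*, **42** (2014), 197–202.

[19] J. Li and W. Yuan, Stochastic combinatorial optimization via Poisson approximation, *Proceedings of STOC*, 2013, arXiv:1211.1149.

[20] X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics, *Econometrica*, **92** (2024), 995–1031.

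[21] G. Owen, Multilinear extensions of games, *Management Science*, **18** (1972), P64–P79.

[22] C. H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, *Proceedings of FOCS*, 2000.

[23] B. Rabecq, A. Sun, F. Zhao, T. Zheng, X. Wang and Y. Zhang, Stochastic optimization for resource adequacy in capacity markets with storage and renewables, arXiv:2603.02404, 2026.

[24] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *Journal of Computer and System Sciences*, **37** (1988), 130–143.

[25] Q. Zhang, F. Zhao, G. Stephen, C. Singh and L. Xie, A gradient-based capacity accreditation framework in resource adequacy: formulation, computation, and practical implications, arXiv:2601.22087, 2026.
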